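# Tensor Ring Least Squares in Matrix Multiplication Time with Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a new sampling method for the least squares problems in tensor ring (TR) decomposition. Consider an $N$-way tensor with dimensions at most $I$ and ranks at most $R$. Malik and Becker proved that about $R^{2N}/(\varepsilon\delta)$ fibers give a $(1+\varepsilon)$-accurate core update with probability $1-\delta$. Later work reduced the cost of a sweep over all cores to $\tilde O(N^3IR^8/(\varepsilon\delta))$. Our update reads $O(R^2\log(1/\delta)/\varepsilon)$ fibers, which is optimal. For $\delta\le 1/N$, a whole sweep takes $\tilde O(N(I+R^2)R^{2\omega-2}/\varepsilon)$ operations, where $\omega$ is the matrix multiplication exponent. At $I=R^2$, a smaller exponent of $R$ would give faster matrix multiplication. Each update also has polylogarithmic parallel depth. No incoherence or conditioning assumption is needed.

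## 1 Introduction

Tensor networks represent large arrays with few parameters, and are used for compression, completion and feature extraction. The TR format (Zhao et al., 2016) stores $I^N$ entries in $NIR^2$ numbers and contains the tensor train as a special case. It is commonly fitted by alternating least squares (ALS). Each step of ALS solves a system with $I^{N-1}$ rows, $R^2$ columns and $I$ right-hand sides.

Malik and Becker (2021) showed that a sample of the rows suffices. They draw one index per core from that core's leverage scores and concatenate the indices. Their main theorem gives a relative-error guarantee once the number of rows satisfies

$$
J\gtrsim\Big(\prod_{j=1}^N R_j^2\Big)\max\Big(\log\frac{R_{n-1}R_n}{\delta},\frac1{\varepsilon\delta}\Big).
$$

Later methods need far fewer rows, but choosing those rows costs much more than solving the sampled system. We show that this overhead can be reduced to logarithmic factors, even at the optimal sample size. Our contributions are:

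- A leverage score sampler that runs in matrix multiplication time and polylogarithmic depth. The cores draw their indices independently, and the draws are then *matched* with one another.
- A solver that reaches the optimal sample size within the same bounds.
- An analysis of sample reuse within a sweep, which saves a factor of nearly $N$ in the cost and keeps the sample size optimal.
- Lower bounds for the sample size and for the arithmetic cost.

## 2 Related Work

The closest works are by Malik (2022) and by Malik, Bharadwaj and Murray (2022). They sample from approximate and exact TR leverage scores, respectively, one mode after another. Both use $O(R^2\max(\log(R/\delta),1/(\varepsilon\delta)))$ rows. Table 1 gives their costs. Bharadwaj et al. (2023, 2024) give faster samplers for Khatri–Rao products and for tensor trains in canonical form.

For explicit matrices with $d$ columns, Chen and Price (2019) show that $O(d/\varepsilon)$ rows suffice with constant probability. They use a sequential barrier method. Combining it with an earlier TR sampler and median selection (see Hsu and Sabato, 2016) would give our sample size at some polynomial cost. The new point here is to attain that size with the stated work and depth. Our solver uses the range finder of Halko, Martinsson and Tropp (2011), and its decreasing sample sizes resemble the multilevel method of Krieg (2019). Our sample lower bound is a hidden-signal argument of a kind familiar in active regression (e.g., Musco et al., 2022).

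Matching Poisson samples goes back to the soft local times of Popov and Teixeira (2015). Borbényi, Ráth and Rokob (2022) use a version in rounds, and Arratia and DeSalvo (2016) match partial samples by color. Lindsten et al. (2017) and Corenflos, Chopin and Särkkä (2022) merge particles along a tree. Our matching is controlled by a matrix inequality, which keeps all lists at length $\tilde O(R^2)$. For general distributions given by marginal oracles, Anari et al. (2025) sample in $\tilde O(\sqrt N)$ rounds.

Sharing work between ALS steps along a tree is a standard device (see Phan, Tichavský and Cichocki, 2013, and, for dense sketches, Ma and Solomonik, 2022). When samples are shared, later subproblems depend on the samples used to solve them. Our analysis accounts for this dependence.

## 3 Preliminaries

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the Euclidean or spectral norm, $F^+$ for the pseudoinverse, and $\preceq$ for the positive semidefinite (PSD) order. The map $\operatorname{vec}$ turns a matrix into a vector, and $\operatorname{mat}$ reverses it. The letter $c$ denotes sufficiently large absolute constants.

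### 3.1 Tensor Ring Decomposition

Let $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ with $N\ge2$. A TR has cores with slices $G_j(i)\in\mathbb R^{R_{j-1}\times R_j}$ for $i\in[I_j]$, where $R_0=R_N$. Its entries are $\operatorname{tr}(G_1(i_1)\cdots G_N(i_N))$. Put

$$I=\max_j I_j,\qquad R=\max_jR_j,\qquad D=R^2 .$$

**Definition 1.** A *chain* is a sequence of cores with matching adjacent ranks. For an interval $v$ of its modes and a multi-index $i$ on $v$, let $G_v(i)$ be the product of the corresponding slices. Let $A_v$ be the matrix with rows $\operatorname{vec}(G_v(i))^\top$. It has at most $D$ columns. The *design matrix* of the chain is $A_v$ for the full interval.

To update core $n$, ALS solves

$$
\mathrm{OPT}=\min_Z\|AZ-B\|_F. \tag{1}
$$

Here $A$ is the design matrix of the chain $n+1,\dots,N,1,\dots,n-1$, the rows of $B$ are the mode-$n$ fibers of $\mathcal X$, and $Z$ is the unfolded core. In the notation of Malik and Becker, $A=G_{[2]}^{\ne n}$ up to column order, and $B=X_{[n]}^\top$. As they do, we assume $A\neq0$, since otherwise every $Z$ is optimal. A *sweep* updates $n=1,\dots,N$ in order.

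### 3.2 Leverage Score Sampling

**Definition 2.** Let $U$ have $k$ orthonormal columns spanning the range of $A$. The *leverage distribution* of $A$ is $p(i)=\|U(i,:)\|_2^2/k$. A *leverage sampling matrix* with $J$ rows has independent rows $e_i^\top/\sqrt{Jp(i)}$, where $i\sim p$.

### 3.3 Cost Model

We use exact real arithmetic, with square roots, comparisons, and uniform, normal and Poisson draws at unit cost. *Work* is the total number of operations, and *depth* is the parallel time on a shared-memory machine. An entry of $\mathcal X$ is fetched from its linear index at unit cost. If all subscripts must be written out, add $O(N)$ work per fiber.

Fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied with work $O(k^\omega)$ and depth $O(\log k)$. Ordinary multiplication gives $\omega=3$, and $\omega=2.372$ is admissible (Alman et al., 2025). Let

$$\mathsf M=(I+D)D^{\omega-1}=(I+R^2)R^{2\omega-2}.$$

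This is the order of the cost of solving one dense $R^2\times R^2$ system with $I$ right-hand sides. The notation $\tilde O$ hides polylogarithmic factors in all size and inverse accuracy parameters.

## 4 Tensor Ring Decomposition via Matched Sampling

The method has two building blocks, a sampler and a solver.

**Lemma 3.** *Consider a chain of $m$ cores, each with at most $I'$ slices, with ranks at most $R$ and design matrix $A\ne0$. Algorithm 1 computes $F$ such that $U=AF^{+\top}$ is an orthonormal basis of the range of $A$. Given $V$ with orthonormal columns, $J\ge1$ and $\zeta\in(0,1)$, it returns $J$ row indices and the corresponding rows of $A$ and $U$. The joint law of the indices is within total variation distance $\zeta$ of $J$ independent draws from the leverage distribution of $UV$. The work is $\tilde O(m(I'+D+J)D^{\omega-1})$ and the depth is $\tilde O(1)$.*

**Lemma 4.** *For such a chain, let $B$ have at most $I$ columns, let $Z^*$ solve (1), and let $\varepsilon\in(0,1)$. Algorithm 2 reads $O(\operatorname{rank}(A)/\varepsilon)$ rows of $B$. With probability at least $0.9$, its output satisfies*

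$$\|A(\hat Z-Z^*)\|_F^2\le\varepsilon\,\mathrm{OPT}^2 .$$

*The work is $\tilde O(m(I'+D/\varepsilon)D^{\omega-1}+\mathsf M/\varepsilon)$ and the depth is $\tilde O(1)$.*

These lemmas lead to our main result.

**Theorem 5.** *Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$. Let the data tensor and the initial cores be arbitrary.*

**(a)** *For any $n$, one can read*

$$
J=O\Big(\frac{R_{n-1}R_n\log(1/\delta)}{\varepsilon}\Big) \tag{2}
$$

*fibers and compute $\tilde Z$ such that, with probability at least $1-\delta$,*

$$
\|A\tilde Z-B\|_F\le(1+\varepsilon)\min_Z\|AZ-B\|_F. \tag{3}
$$

*The work is $\tilde O(N\mathsf M/\varepsilon)$ and the depth is $\tilde O(1)$, including all preprocessing.*

**(b)** *If $\delta\le1/N$, Algorithm 3 performs an entire sweep with work $\tilde O(N\mathsf M/\varepsilon)$. Each of its $N$ updates reads the number of fibers in (2) and has depth $\tilde O(1)$. Each satisfies (3), for the cores current at that update, with probability at least $1-\delta$.*

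The condition $\delta\le1/N$ is the range in which a union bound over the sweep is meaningful. The next result shows in what sense Theorem 5 is sharp.

**Theorem 6.** *Let all ranks equal $R$, and consider any algorithm that achieves (3) with probability at least $1-\delta$ on every input.*

**(a)** *Let $\varepsilon\le1/12$ and $\delta\le1/3$. In the worst case the algorithm reads at least $\frac{R^2}{12\varepsilon}\ln\frac{1-\delta}{\delta}$ fibers, even if it chooses them adaptively.*

**(b)** *Let $R$ be even and $I\ge R^2$. With probability at least $1-\delta$, one call to the algorithm computes the exact product of any given $\frac{R^2}2\times\frac{R^2}2$ and $\frac{R^2}2\times I$ matrices.*

The guarantees are proved in Section A of the supplement, and the costs in Section B. We now describe the algorithms.

### 4.1 Drawing Rows by Matching

Place the $m$ modes at the leaves of a balanced binary tree. Set

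$$h=\max(1,\lceil\log_2m\rceil),\qquad \eta=1/h,\qquad \Lambda=\lceil c\ln(2mDJ/\zeta)\rceil\ge h,\qquad \mu=23\Lambda^4D .$$

For each node $v$, factor $\Gamma_v=A_v^\top A_v=F_vF_v^\top$, with $F_v$ of full column rank. The vectors $u_v(i)=F_v^+\operatorname{vec}G_v(i)$ satisfy

$$\sum_i u_v(i)u_v(i)^\top=\mathrm{Id},\qquad \operatorname{vec}G_v(i)=F_vu_v(i).$$

For $Q\succeq0$, a *$Q$-list* at $v$ is a Poisson process with intensity $u_v(i)^\top Qu_v(i)$. That is, each multi-index appears an independent Poisson number of times with this mean. The expected length of the list is $\operatorname{tr}Q$.

Suppose that $v$ has left child $v_1$ and right child $v_2$, and must produce a $Q_v$-list, where $Q_v=CC^\top$. For a multi-index $a$ on $v_1$, define the matrix $W_a$ by

$$
W_ax=F_{v_2}^\top\operatorname{vec}\big(G_{v_1}(a)^\top\operatorname{mat}(F_v^{+\top}Cx)\big). \tag{4}
$$

Since $G_v(a,b)=G_{v_1}(a)G_{v_2}(b)$, we have

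$$
u_v(a,b)^\top Q_vu_v(a,b)=\|W_a^\top u_{v_2}(b)\|_2^2. \tag{5}
$$

The matrix $W_a$ is linear in $u_{v_1}(a)$, so $\|W_a\|_F^2$ is a PSD quadratic form in $u_{v_1}(a)$. Let $Q_{v_1}$ be the matrix of this form. For the right child, put

$$
\Sigma_v=\sum_aW_aW_a^\top,\qquad Q^{(s)}=\eta(1+\eta)^{2-s}\Sigma_v+\Lambda\,\mathrm{Id},\qquad Q_{v_2}=\sum_{s=1}^{h\Lambda}Q^{(s)}. \tag{6}
$$

Thus the left child samples from its exact marginal. The right child samples slightly more than its marginal, so that partners are available.

> **Algorithm 1: Matched sampling (proposal)**
>
> 1. Compute all $F_v$, and let $F=F_{\rm root}$. Set $Q_{\rm root}=(2D\Lambda/k)VV^\top$, where $V$ has $k$ columns. Compute the other $Q_v$ from the root down.
> 2. Each leaf $v$ independently draws a $Q_v$-list.
> 3. At each internal node, from the bottom up:
>    - (i) For each entry $a$ of the left list, draw $\Lambda^2$ standard normal vectors $x$. Accept each with probability $\min\{1,\|W_ax\|_2^2/(\Lambda\|W_a\|_F^2)\}$. Use the first accepted $x$ to give the entry the mark $z=W_ax/\|W_ax\|_2$.
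>    - (ii) Assign each entry $b$ of the right list to round $s$ with probability $u^\top Q^{(s)}u/u^\top Q_{v_2}u$, where $u=u_{v_2}(b)$.
>    - (iii) For $s=1,\dots,h\Lambda$, each entry of round $s$ independently proposes to at most one unmatched left entry. It picks a given entry with mark $z$ with probability $\eta(z^\top u)^2/u^\top Q^{(s)}u$. A left entry that receives proposals accepts one uniformly at random.
>    - (iv) The matched pairs $(a,b)$ form the list at $v$.
> 4. Return the first $D$ entries of a random ordering of the root list.

Steps 2–4 are run independently $\lceil J/D\rceil$ times, and $J$ outputs are kept. A run aborts, with arbitrary output, if a list is longer than $2\mu$ or a step cannot be carried out. The latter includes proposal probabilities that sum to more than one.

### 4.2 Shrinking the Problem

A leverage sample of linear size can miss some directions. Algorithm 2 confines the resulting error to a known subspace of a quarter of the dimension, and then samples for that subspace only.

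> **Algorithm 2: Shrinking solver (proposal)**
>
> Let $r=\operatorname{rank}A$, and let $L\ge1$ be minimal with $4^L\ge r$. Put $b_s=4^{L-s}$, $V=\mathrm{Id}_r$ and $Y=0$. For $s=0,\dots,L-1$, as long as $V$ has a column:
>
> 1. Use Algorithm 1, with $\zeta=1/(100L)$, to draw a leverage sampling matrix $S$ for $UV$ with $J_s=\lceil10^7\,2^sb_s/\varepsilon\rceil$ rows.
> 2. Set $E=\mathrm{Id}-(SUV)^\top SUV$.
> 3. If $s<L-1$, let $P$ be the orthogonal projector onto the range of $E\Omega$, where $\Omega$ is standard Gaussian with $b_{s+1}$ columns. Otherwise let $P=0$.
> 4. Set $H=\mathrm{Id}-(\mathrm{Id}-P)E$. If $H$ is singular, return $0$.
> 5. Replace $Y$ by $Y+VH^{-1}(SUV)^\top(SB-SUY)$. Replace $V$ by an orthonormal basis of the range of $VH^{-1}P$.
>
> Return $\hat Z=F^{+\top}Y$.

We raise the success probability by *median selection*. Given $T$ candidates in a normed space, find for each one the smallest ball centered at it that contains more than half of the candidates. Return the candidate with the smallest ball.

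### 4.3 Reusing Samples Within a Sweep

To *compress* an interval $w$ of modes, draw a leverage sampling matrix $S_w$ for $A_w$. The rows of $S_wA_w$, reshaped into matrices, are the slices of one new core that stands in for all of $w$. The same sampling is applied implicitly to $\mathcal X$.

Now take a balanced binary tree on the modes $1,\dots,N$, and set

$$h=\lceil\log_2N\rceil,\quad \varepsilon'=\varepsilon/c,\quad T=\lceil c\ln(1/\delta)\rceil,\quad \gamma=\frac{\sqrt{\varepsilon'}}{4h^2},\quad K=\Big\lceil\frac{c\,hD}{\gamma^2}\ln\frac{2DhT}{\delta}\Big\rceil .$$

> **Algorithm 3: TR-ALS-Matched, one sweep (proposal)**
>
> Call Visit(root), where Visit($v$) is defined as follows.
>
> - If $v$ has children $v_1,v_2$: compress $v_2$, call Visit($v_1$), compress $v_1$, and call Visit($v_2$). Each compression uses the current cores and makes $T$ independent copies with $K$ rows each. It calls Algorithm 1 with $\zeta=\delta/(4hT)$.
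> - If $v$ is the leaf $n$: the compressed siblings along its path to the root partition the other modes. For each $t\in[T]$, their $t$-th copies form a chain of at most $h$ cores. Run Algorithm 2 with accuracy $\varepsilon'$ on this compressed problem. Choose the new core $n$ by median selection, with distance $\|A'(Z-Z')\|_F$, where $A'$ is the design matrix of copy $1$.

A row of a compressed right-hand side is a known multiple of one fiber of $\mathcal X$. A fiber is read only when Algorithm 2 asks for it.

### 4.4 Complexity Analysis

**Table 1.** Bounds for equal dimensions and ranks, with $\delta\le1/N$. Logarithms are omitted in the last column. Earlier costs are those listed by Malik, Bharadwaj and Murray (2022, Table 2).

| Method | Fibers per update | Work per sweep |
|---|---|---|
| TR-ALS | $I^{N-1}$ | $NI^NR^2$ |
| Malik and Becker (2021) | $R^{2N}\max(\log\frac R\delta,\frac1{\varepsilon\delta})$ | $NIR^{2N+2}/(\varepsilon\delta)$ |
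| Malik (2022) | $R^2\max(\log\frac R\delta,\frac1{\varepsilon\delta})$ | $N^3R^8(R+I/\varepsilon)/\delta$ |
| Malik, Bharadwaj and Murray (2022) | $R^2\max(\log\frac R\delta,\frac1{\varepsilon\delta})$ | $N^3IR^8/(\varepsilon\delta)$ |
| Proposal, $\omega=3$ | $R^2\log(1/\delta)/\varepsilon$ | $N(I+R^2)R^4/\varepsilon$ |
| Proposal, $\omega=2.372$ | $R^2\log(1/\delta)/\varepsilon$ | $N(I+R^2)R^{2.744}/\varepsilon$ |

Suppose $I\ge R^2$, as in the analysis of Malik and Becker. With ordinary matrix multiplication, the gain over the fourth row is then $N^2R^4/\delta$, up to logarithms. If $\omega$ can be taken arbitrarily close to $2$, a sweep at fixed $\varepsilon$ costs almost the same as writing its $NIR^2$ outputs.

## 5 Conclusion

A TR core can be updated to relative error from an optimal number of fibers. Over a sweep, each update costs as much as $\tilde O(1/\varepsilon)$ dense solves of order $R^2$, and it has polylogarithmic depth.

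These results are for exact arithmetic. The constants are large, and we report no experiments. We do not claim that the work is optimal in $\varepsilon$, or when $I\ll R^2$. The second case covers finely reshaped tensors and remains open.

# Supplementary Material

## A Missing Proofs

We begin with the known results that we need. We also use the marking theorem (Kingman, 1993): marking the points of a Poisson process independently gives a Poisson process, and disjoint classes of marks give independent Poisson processes.

**Lemma 7.** *Let $U$ have $k$ orthonormal columns, and let $S$ be a leverage sampling matrix for $U$ with $J$ rows. Then $\mathbb E S^\top S\preceq\mathrm{Id}$, and the following hold.*

1. *(Drineas, Kannan and Mahoney, 2006.) For fixed $Y$, we have $\mathbb E\|U^\top S^\top SY-U^\top Y\|_F^2\le(k/J)\|Y\|_F^2$.*
2. *(Woodruff, 2014, Theorem 2.11.) If $\gamma,\rho\in(0,1)$ and $J\ge ck\gamma^{-2}\ln(2k/\rho)$, then $\|U^\top S^\top SU-\mathrm{Id}\|_2\le\gamma$ with probability at least $1-\rho$.*

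**Lemma 8** (Halko, Martinsson and Tropp, 2011, Theorem 10.6). *Let $E$ be a square matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Omega$ be standard Gaussian with $2p$ columns, where $p\ge2$, and let $P$ project orthogonally onto the range of $E\Omega$. Then*

$$
\mathbb E\|(\mathrm{Id}-P)E\|_2\le\Big(1+\sqrt{\tfrac p{p-1}}\Big)\sigma_{p+1}+\frac{e\sqrt{2p}}p\Big(\sum_{j>p}\sigma_j^2\Big)^{1/2}\le\frac{6.3\,\|E\|_F}{\sqrt p}.
$$

The cited theorem assumes that $2p$ is at most the order of $E$. Otherwise the left side is zero.

**Lemma 9.** *Let $\{z\}$ be a finite Poisson process of unit vectors in $\mathbb R^k$, let $\Sigma=\mathbb E\sum zz^\top$, and let $\eta\in(0,1]$. With probability at least $1-ke^{-\Lambda}$,*

$$\eta\sum zz^\top\preceq\eta(1+\eta)\Sigma+\Lambda\,\mathrm{Id}.$$

*Proof.* Let $\nu$ be the expected number of points, and let $q\geq \nu$. Take $q$ independent matrices $Z_j$. With probability $\nu/q$, let $Z_j=zz^\top$, with $z$ drawn from the normalized intensity. Otherwise let $Z_j=0$. Since $Z_j$ is a projector,

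$$\log\mathbb Ee^{\eta Z_j}=\log\big(\mathrm{Id}+(e^\eta-1)\Sigma/q\big)\preceq\eta(1+\eta)\Sigma/q .$$

For fixed symmetric $H$ and random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Applying this $q$ times gives

$$\mathbb E\operatorname{tr}\exp\Big(\eta\sum_jZ_j-\eta(1+\eta)\Sigma\Big)\le k .$$

Markov's inequality proves the claim for $\sum_jZ_j$. As $q\to\infty$, the binomial number of points converges to the Poisson number in total variation, which gives the lemma. ∎

### A.1 Proof of Lemma 3

**List lengths.** Summing (5) over $a$ and $b$ shows that $\operatorname{tr}Q_{v_1}=\operatorname{tr}\Sigma_v=\operatorname{tr}Q_v$. Since $\sum_{s\ge1}\eta(1+\eta)^{2-s}=(1+\eta)^2$, definition (6) gives

$$\operatorname{tr}Q_{v_2}\le(1+\eta)^2\operatorname{tr}Q_v+h\Lambda^2D .$$

The tree has height at most $h=1/\eta$. Hence every node satisfies

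$$\operatorname{tr}Q_v\le e^2(2D\Lambda+h^2\Lambda^2D)\le\mu .$$

An exact $Q_v$-list is therefore longer than $2\mu$ with probability at most $e^{-\mu/3}$.

We next analyze one internal node, assuming that its children supply independent exact lists.

**Marks.** Fix a left entry $a$. Let $\varphi$ be the standard normal density, and let $f(x)=\|W_ax\|_2^2/\|W_a\|_F^2$. Then $f\varphi$ is a probability density. Call the mark *ideal* if $x$ is drawn from $f\varphi$. An ideal mark satisfies

$$
\mathbb E[zz^\top\mid a]=W_aW_a^\top/\|W_a\|_F^2. \tag{7}
$$

Under $\varphi$, the variable $f$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\mathbb Ee^{f/4}\le\sqrt2$. Since $y_+\le4e^{y/4}$, it follows that

$$\beta:=\mathbb E(f-\Lambda)_+\le6e^{-\Lambda/4}\le\tfrac12 .$$

An accepted vector has density $\min(f,\Lambda)\varphi/(1-\beta)$, which is within distance $\beta$ of $f\varphi$. The probability that no vector is accepted is at most $(1-1/(2\Lambda))^{\Lambda^2}\le e^{-\Lambda/2}$. The left list has expected length at most $\mu$. So replacing all marks by ideal ones changes the law by at most $7\mu e^{-\Lambda/4}$.

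**An ideal matching.** Give each left entry, with ideal mark $z$, its own independent Poisson processes $\Pi_1,\Pi_2,\dots$ on the right multi-indices. Each has intensity $\eta(z^\top u_{v_2}(b))^2$. The total intensity is $\eta$, whatever $z$ is. Match the entry with a uniform point of its first nonempty process.

Given $z$, the partner has law $(z^\top u_{v_2}(b))^2$. By the marking theorem and (7), the pairs form a Poisson process with intensity

$$
\|W_a\|_F^2\;u_{v_2}(b)^\top\,\mathbb E[zz^\top\mid a]\,u_{v_2}(b)=\|W_a^\top u_{v_2}(b)\|_2^2 .
$$

By (5), this is an exact $Q_v$-list.

An entry is unmatched before round $s$ with probability $e^{-\eta(s-1)}$, independently of its mark and of the other entries. The unmatched marks thus form a Poisson process with

$$\mathbb E\sum zz^\top=e^{-\eta(s-1)}\Sigma_v\preceq(1+\eta)^{1-s}\Sigma_v .$$

By Lemma 9, except with probability $De^{-\Lambda}$,

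$$
\eta\sum_{\text{unmatched before round }s}zz^\top\preceq Q^{(s)}. \tag{8}
$$

The probability that any entry is still unmatched after $h\Lambda$ rounds is at most $\mu e^{-\Lambda}$.

**Comparison with the algorithm.** Step (ii) splits the right list into independent $Q^{(s)}$-lists. Condition on the left list, its marks, and all rounds before $s$. Suppose that (8) holds. Then the proposal probabilities of every right entry sum to at most one.

By the marking theorem, the proposals received by the unmatched left entries are independent Poisson processes. For an entry with mark $z$, the intensity is

$$u^\top Q^{(s)}u\cdot\frac{\eta(z^\top u)^2}{u^\top Q^{(s)}u}=\eta(z^\top u)^2 .$$

This is the joint law of their processes $\Pi_s$. We can therefore couple the two matchings so that they agree until (8) first fails or the rounds run out.

**Total error.** We have shown that one node adds at most

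$$e^{-\mu/3}+7\mu e^{-\Lambda/4}+h\Lambda De^{-\Lambda}+\mu e^{-\Lambda}=O(\Lambda^4De^{-\Lambda/4})$$

to the total variation distance. Sibling subtrees use independent randomness. By induction, the error at the root is at most the sum of the errors of fewer than $2m$ nodes.

Given its length, an exact root list in random order consists of independent draws from the leverage distribution of $UV$. Its length is Poisson with mean $2D\Lambda$, so it is below $D$ with probability at most $e^{-\Lambda/4}$. The error over all runs is $O(mJ\Lambda^4De^{-\Lambda/4})$, which is at most $\zeta$ by the choice of $\Lambda$. ∎

### A.2 Proof of Lemma 4

Since $4^L\le4r$, the number of rows read is $\sum_sJ_s=O(r/\varepsilon)$. We treat all samples as exact, which changes probabilities by at most $0.01$.

Let $V,Y$ be the state before round $s$, so that $V$ has at most $b_s$ columns. Define

$$\Delta_s=\min_\Theta\|U(Y+V\Theta)-B\|_F^2\ge\mathrm{OPT}^2 .$$

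Then $\Delta_0=\mathrm{OPT}^2$. At the end $V$ has no columns, so $\Delta_L=\mathrm{OPT}^2+\|A(\hat Z-Z^*)\|_F^2$. If the loop ends early because $V$ is empty, we keep $\Delta_s$ constant and count the remaining rounds as good.

Call an executed round *good* if $\|(\mathrm{Id}-P)E\|_2\le1/2$. In a good round, $\|H^{-1}\|_2\le2$. Put $\alpha_s=b_s/J_s\le10^{-7}2^{-s}\varepsilon$.

**Rounds are likely to be good.** Given the past, Lemma 7 yields $\mathbb E\|E\|_F^2\le b_s\alpha_s$. For $s<L-1$, Lemma 8 with $p=b_s/8\ge2$ gives

$$\mathbb E_\Omega\|(\mathrm{Id}-P)E\|_2\le18\|E\|_F/\sqrt{b_s}.$$

This inequality is trivial in the last round, where $b_s=4$. By Markov's inequality, round $s$ fails to be good with probability at most $36\sqrt{\alpha_s}$. These probabilities sum to less than $0.04$.

**The effect of a good round.** Write

$$B-UY=UV\Theta^*+B^\perp,\qquad (UV)^\top B^\perp=0,\qquad \|B^\perp\|_F^2=\Delta_s .$$

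Let $\Xi=(SUV)^\top SB^\perp$. Given the past, Lemma 7 yields $\mathbb E\|\Xi\|_F^2\le\alpha_s\Delta_s$. Because $(SUV)^\top SUV=H-PE$, the updated value $Y'$ satisfies

$$Y'+VH^{-1}PE\Theta^*=Y+V\Theta^*+VH^{-1}\Xi .$$

The columns of $VH^{-1}PE\Theta^*$ lie in the next subspace. The left side is therefore feasible in the definition of $\Delta_{s+1}$, and

$$
\Delta_{s+1}\le\|UVH^{-1}\Xi-B^\perp\|_F^2\le\Delta_s+4\|\Xi\|_F^2. \tag{9}
$$

Let $\mathcal E_s$ be the event that all rounds before $s$ are good. Put $x_s=\mathrm{OPT}^2+\mathbb E[(\Delta_s-\mathrm{OPT}^2)\mathbf 1_{\mathcal E_s}]$. By (9), $x_{s+1}\le(1+4\alpha_s)x_s$. Hence $x_L\le(1+10^{-6}\varepsilon)\mathrm{OPT}^2$.

By Markov's inequality, the probability that $\mathcal E_L$ holds and $\Delta_L-\mathrm{OPT}^2>\varepsilon\,\mathrm{OPT}^2$ is at most $10^{-6}$. It is zero if $\mathrm{OPT}=0$. The total failure probability is below $0.1$. ∎

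### A.3 Proof of Theorem 5

Suppose that more than half of the candidates lie within distance $\rho$ of a point. Each of those candidates has a ball of radius at most $2\rho$. The selected ball is no larger, and it contains one of them. So median selection returns a candidate within $3\rho$ of the point.

**Part (a).** Run Algorithm 2 independently $O(\log(1/\delta))$ times with accuracy $\varepsilon/9$. Apply median selection with distance $\|A(Z-Z')\|_F=\|F^\top(Z-Z')\|_F$. By Hoeffding's inequality, more than half of the runs succeed with probability at least $1-\delta$. In that case $\|A(\tilde Z-Z^*)\|_F^2\le\varepsilon\,\mathrm{OPT}^2$, and (3) follows from the Pythagorean theorem.

**Part (b).** Each update makes $T$ calls to Algorithm 2, on matrices with $R_{n-1}R_n$ columns. This gives (2).

Fix $n$. Let $w_1,\dots,w_g$, with $g\le h$, be the intervals used at leaf $n$, in the order in which they were compressed. The cores in $w_k$ do not change between its compression and update $n$. We treat these $gT$ samples as exact, at a cost of $\delta/4$ in probability. All tensor norms below are Frobenius norms.

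*Step 1: Splitting the residual.* Let $P_k$ be the orthogonal projector onto the range of $A_{w_k}$, acting on the modes $w_k$ of a tensor. For a given copy, let $S_k$ be the sampling matrix acting on those modes. Operators with different indices commute. Write $S=S_1\cdots S_g$, and write $S_{>k}$, $S_{\ge k}$ and $S_{\ne k}$ for the partial products.

Let $\mathcal A$ be the linear space of TR tensors obtained by varying core $n$ at update $n$. Every $P_k$ fixes its elements. Let $\mathcal X^*$ be the orthogonal projection of $\mathcal X$ onto $\mathcal A$. Put

$$
\mathcal X_k=P_1\cdots P_{k-1}(\mathrm{Id}-P_k)\mathcal X\quad(k\le g),\qquad \mathcal X_{g+1}=P_1\cdots P_g\mathcal X-\mathcal X^* .
$$

These tensors are orthogonal to one another and to $\mathcal A$. They sum to the residual $\mathcal R=\mathcal X-\mathcal X^*$, so $\sum_k\|\mathcal X_k\|^2=\mathrm{OPT}^2$. The residual may depend on all the samples. For $k\le g$, however, $\mathcal X_k$ is determined before $S_k$ is drawn.

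By Lemma 7 and a union bound, with probability at least $1-\delta/4$ we have $\|P_kS_k^\top S_kP_k-P_k\|_2\le\gamma$ for all $k$ and all copies. On this event, take tensor products and use $(1+\gamma)^h-1\le2h\gamma\le1/2$. For $\mathcal U,\mathcal V$ fixed by $P_1,\dots,P_k$, this gives

$$
\big|\langle S_1\cdots S_k\mathcal U,\,S_1\cdots S_k\mathcal V\rangle-\langle\mathcal U,\mathcal V\rangle\big|\le2h\gamma\|\mathcal U\|\|\mathcal V\|. \tag{10}
$$

The bound also holds when the remaining modes have been compressed.

*Step 2: Most copies are good.* This step does not condition on the event just described. For $k\le g$, define $\mathcal N_k=P_kS_k^\top S_k\mathcal X_k$. For $j\ge k$, put

$$
\xi_k(j)=\frac{\|S_j\cdots S_k\mathcal X_k\|^2}{\|\mathcal X_k\|^2},\qquad \chi_k(j)=\frac KD\cdot\frac{\|S_j\cdots S_{k+1}\mathcal N_k\|^2}{\|\mathcal X_k\|^2},
$$

with $0/0=0$. Set both quantities to $1$ for $j<k$.

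Condition on the entire history up to the compression of $w_j$. By Lemma 7, the conditional means of $\xi_k(j)$ and $\chi_k(j)$ are at most $\xi_k(j-1)$ and $\chi_k(j-1)$. For $\chi_j(j)$ this uses item 1 and $P_j\mathcal X_j=0$. The other nontrivial cases use $\mathbb ES_j^\top S_j\preceq\mathrm{Id}$.

Let $\theta_1,\dots,\theta_g$ be fixed nonnegative multiples of $1/g$ with sum at most $2$. There are $\binom{3g}{g}\le8^h$ such vectors. For copy $t$, put

$$y_t(j)=\sum_k\theta_k\xi_k(j)+\frac1g\sum_k\chi_k(j).$$

The $T$ copies of $S_j$ are independent given the history. Therefore $\prod_t(1+y_t(j))$ is a nonnegative supermartingale in $j$, and its initial value is at most $4^T$.

Let $C_0=2^{30}$. If $y_t(g)>C_0$ for at least $T/10$ copies, the product is at least $8^T$. This has probability at most $2^{-T}$. A union bound over $\theta$ gives failure probability at most $8^h2^{-T}$. This is at most $\delta/4$, because $\delta\le1/N$ and $T\ge c\ln(1/\delta)$.

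Outside this failure event we may choose $\theta$ after seeing the outcome. Take $\theta_k$ to be $\|\mathcal X_k\|^2/\mathrm{OPT}^2$ rounded up to a multiple of $1/g$. Then at least $0.9T$ copies satisfy

$$
\sum_{k\le g}\|S_{\ge k}\mathcal X_k\|^2\le C_0\,\mathrm{OPT}^2,\qquad \|S_{>k}\mathcal N_k\|^2\le\frac{C_0hD}K\,\mathrm{OPT}^2\quad(k\le g). \tag{11}
$$

Call these copies good. If $\mathrm{OPT}=0$, then (11) holds trivially.

*Step 3: A good copy preserves the problem.* Assume the events of Steps 1 and 2, and fix a good copy. Both $S_{\ge k}\mathcal X_k$ and $S_{>k}\mathcal N_k$ are fixed by $P_1,\dots,P_{k-1}$. Let $C_1^2=2(C_0+1)$. By (10), (11) and the choice of $K$,

$$\sum_{k\le g+1}\|S\mathcal X_k\|^2\le C_1^2\,\mathrm{OPT}^2,\qquad\|S_{\ne k}\mathcal N_k\|\le\gamma\,\mathrm{OPT}.$$

Suppose that $k\le g$ and $P_k\mathcal V=\mathcal V$. Then $\|S\mathcal V\|^2\ge(1-\gamma)\|S_{\ne k}\mathcal V\|^2$, and so

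$$
|\langle S\mathcal X_k,S\mathcal V\rangle|=|\langle S_{\ne k}\mathcal N_k,S_{\ne k}\mathcal V\rangle|\le2\gamma\,\mathrm{OPT}\,\|S\mathcal V\|. \tag{12}
$$

First apply (12) with $\mathcal V=\mathcal X_j$ for $k<j\le g+1$. There are at most $h^2$ such pairs, so

$$
\|S\mathcal R\|^2\le(C_1^2+4h^2\gamma C_1)\,\mathrm{OPT}^2\le2C_1^2\,\mathrm{OPT}^2. \tag{13}
$$

Next let $\mathcal V\in\mathcal A$. Use (12) for $\mathcal X_1,\dots,\mathcal X_g$. For $\mathcal X_{g+1}$, use (10) and $\langle\mathcal X_{g+1},\mathcal V\rangle=0$. Together these give

$$|\langle S\mathcal R,S\mathcal V\rangle|\le5h\gamma\,\mathrm{OPT}\,\|\mathcal V\| .$$

Let $\mathcal X^*+\mathcal V_0$ be the exact solution of the compressed problem. The normal equations and (10) give

$$\tfrac12\|\mathcal V_0\|^2\le\|S\mathcal V_0\|^2=\langle S\mathcal R,S\mathcal V_0\rangle .$$

Hence $\|\mathcal V_0\|\le10h\gamma\,\mathrm{OPT}\le3\sqrt{\varepsilon'}\,\mathrm{OPT}$.

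The optimal value of the compressed problem is at most $\|S\mathcal R\|$. Suppose that Algorithm 2 succeeds on this copy. By (13) and (10), its candidate is within $2C_1\sqrt{\varepsilon'}\,\mathrm{OPT}$ of $\mathcal X^*+\mathcal V_0$. It is therefore within $(2C_1+3)\sqrt{\varepsilon'}\,\mathrm{OPT}$ of $\mathcal X^*$.

*Step 4: Selection.* Given the history before update $n$, the runs of Algorithm 2 are independent. The expected number of successes on good copies is at least $0.81T$. By Hoeffding's inequality, there are more than $T/2$ such successes except with probability $\delta/4$.

By (10), the squared distance used for selection is between $1/2$ and $3/2$ times the true squared distance on $\mathcal A$. The selected tensor is thus within $3\sqrt3(2C_1+3)\sqrt{\varepsilon'}\,\mathrm{OPT}$ of $\mathcal X^*$. This is at most $\sqrt\varepsilon\,\mathrm{OPT}$ by the choice of $\varepsilon'$, and the Pythagorean theorem gives (3). The four failure probabilities sum to at most $\delta$. ∎

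### A.4 Proof of Theorem 6

Give each core other than $n$ and its cyclic successor a single slice, equal to the identity. The rows of $A$ are then the vectorized slices of the successor. So $A$ can be any matrix with $R^2$ columns.

**Part (a).** Suppose that the algorithm always reads at most $J$ fibers. Let $A$ consist of $R^2$ blocks, where block $k$ has $q\ge\max(2J,1/\varepsilon)$ rows equal to $e_k^\top$. Choose $\theta\in[2\varepsilon,3\varepsilon]$ such that $\theta q$ is an integer.

For $B=0$, the only output satisfying (3) is zero. Now let $B$ be zero except for $\theta q$ ones in its first column, placed uniformly at random in a uniformly random block. Then $\mathrm{OPT}^2=\theta(1-\theta)q$, while the zero output has squared error $\theta q$. Since $(1+\varepsilon)^2(1-2\varepsilon)<1$, the zero output violates (3).

Fix a random seed for which the algorithm outputs zero on $B=0$. Suppose that this run reads $J_k$ distinct rows of block $k$. The probability that these rows miss all the ones is at least

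$$\frac1{R^2}\sum_k(1-2\theta)^{J_k}\ge(1-2\theta)^{J/R^2}\ge e^{-12\varepsilon J/R^2}.$$

Here we used $q\ge2J$, Jensen's inequality, and $\theta\le3\varepsilon\le1/4$. If the rows miss all the ones, the run is unchanged and its output is wrong. Averaging over seeds gives $\delta\ge(1-\delta)e^{-12\varepsilon J/R^2}$, which is the claim.

**Part (b).** To multiply $M_1$ by $M_2$, take

$$A=\begin{pmatrix}\mathrm{Id}&-M_1\\0&\mathrm{Id}\end{pmatrix},\qquad B=\begin{pmatrix}0\\M_2\end{pmatrix}.$$

Then $\mathrm{OPT}=0$, so (3) forces $\tilde Z=A^{-1}B$. The upper block of this matrix is $M_1M_2$. ∎

## B Detailed Complexity Analysis

### B.1 Dense Linear Algebra

Kaltofen and Pan (1991) give a randomized arithmetic circuit that inverts a nonsingular real $k\times k$ matrix with work $\tilde O(k^\omega)$ and depth $O(\log^2k)$. It fails only by dividing by zero. With continuous random inputs, this has probability zero. Checking the result by one multiplication also gives a test for invertibility. The following tasks then take work $\tilde O(k^\omega)$ and polylogarithmic depth.

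- **Cholesky factorization.** Split a positive definite matrix into halves and invert the leading block. Factor that block and its Schur complement recursively and in parallel. The off-diagonal block of the factor is then a matrix product.
- **Factoring a PSD matrix $\Gamma$.** Let $\Omega_j$ be the first $j$ columns of a Gaussian matrix. Almost surely, $\Omega_j^\top\Gamma\Omega_j$ is invertible exactly when $j\le\operatorname{rank}\Gamma$. Find the rank $r$ by binary search, and factor $\Omega_r^\top\Gamma\Omega_r=CC^\top$. Then $F=\Gamma\Omega_rC^{-\top}$ has full column rank and $FF^\top=\Gamma$. Also $F^+=(F^\top F)^{-1}F^\top$.
- **An orthonormal basis for the range of $Y$.** Factor $YY^\top=FF^\top$ as above, then factor $F^\top F=CC^\top$, and return $FC^{-\top}$.

### B.2 Matched Sampling

**Leaves.** Computing $\Gamma_v$ and all the intensities at a leaf takes work $\tilde O((I'+D)D^{\omega-1})$, once for all runs. A list is drawn using one Poisson variable, prefix sums and binary searches.

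**Matrices at internal nodes.** Index rows and columns by pairs of bond indices. Then

$$\Gamma_v[pr,p'r']=\sum_{q,q'}\Gamma_{v_1}[pq,p'q']\,\Gamma_{v_2}[qr,q'r'].$$

Let $\Psi=F_v^{+\top}Q_vF_v^+$. Summing (5) over $b$ gives $Q_{v_1}=F_{v_1}^\top\Psi_1F_{v_1}$, and expanding (4) gives $\Sigma_v=F_{v_2}^\top\Psi_2F_{v_2}$, where

$$\Psi_1[pq,p'q']=\sum_{r,r'}\Psi[pr,p'r']\,\Gamma_{v_2}[qr,q'r'],$$

$$\Psi_2[qr,q'r']=\sum_{p,p'}\Gamma_{v_1}[pq,p'q']\,\Psi[pr,p'r'].$$

After regrouping indices, each of these three sums is one product of matrices of size at most $D\times D$. Including the factorizations, the work per node is $\tilde O(D^\omega)$.

**One matching.** All lists have length $\tilde O(D)$.

- Evaluating (4) for all trials takes a constant number of batched products with fixed matrices. It also takes one $R\times R$ product per trial. Since $R^\omega\le D^{\omega-1}$, the work is $\tilde O(D^\omega)$.
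- All the values $z^\top u$ and $u^\top\Sigma_vu$ come from two further matrix products. Each of the $h\Lambda$ rounds then takes work $\tilde O(D^2)$ and logarithmic depth.
- Forming $G_v(a,b)$ and $u_v(a,b)$ for the matched pairs takes work $\tilde O(D^\omega)$.

There are fewer than $2m$ nodes and $\lceil J/D\rceil$ runs, which gives the work in Lemma 3. The runs proceed in parallel, as do the nodes on one level. The depth is therefore polylogarithmic.

### B.3 The Solver and the Sweep

Algorithm 2 has $O(\log(2D))$ rounds. Each round draws $O(D/\varepsilon)$ rows and performs a constant number of the tasks in Section B.1. It also makes a constant number of matrix products whose three dimensions are at most $O(D/\varepsilon)$, $D$ and $I+D$. These products take work $O(\mathsf M/\varepsilon)$. This gives the cost in Lemma 4.

Median selection needs one product of work $O(\mathsf M)$ per candidate, and work $O(DI)$ per pair of candidates. Taking $m=N-1$ and $I'=I$ in Lemma 4 now gives the cost in Theorem 5(a).

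In Algorithm 3, we have $K=\tilde O(D/\varepsilon)$ and $T=\tilde O(1)$. Each nonroot interval $w$ is compressed once per sweep. By Lemma 3, this takes work $\tilde O(|w|\,\mathsf M/\varepsilon)$. The lengths $|w|$ sum to at most $Nh$.

Each update applies Lemma 4 with $m\le h$ and $I'=K$, which takes work $\tilde O(\mathsf M/\varepsilon)$. Every compressed slice stores its scaling factor and its contribution to the linear index. Locating a fiber therefore takes $O(h)$ operations.

The work per sweep is thus $\tilde O(N\mathsf M/\varepsilon)$. At most $h$ compressions occur before the first update or between consecutive updates, so each update has polylogarithmic depth. This completes the proof of Theorem 5(b). ∎
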